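# THE LINEAR PROGRAMMING APPROACH TO OPTIMAL CONTROL PROBLEMS AND THE SMOOTHNESS OF THE STATE SPACE

Claude

*Autonomous unpublished manuscript*

*Abstract.* The linear program $(P)$ that Hernández-Hernández, Hernández-Lerma and Taksar attach to a deterministic optimal control problem (OCP) is posed over finitely additive measures. It therefore remains solvable, with no duality gap, when the state lies in any Banach space $X$. We ask for which $X$ its value is that of the OCP, for all data that are bounded, continuous and Lipschitz in the state. (i) For semilinear evolution equations with any given generator and a compact control set, this holds if and only if $X$ has a Lipschitz $C^1$ bump function, and if and only if feasible solutions are always countably additive. (ii) For ordinary differential equations in a separable space, with arbitrary control sets and data uniformly continuous in time, it holds if and only if $X^*$ is separable.

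**1. Introduction.** An optimal control problem (OCP) can be made linear by replacing trajectories with their occupation measures. For finite-horizon problems in $\mathbb R^n$ with value function $J^*$, Hernández-Hernández, Hernández-Lerma and Taksar [9] obtained in this way a linear program $(P)$, with dual $(P^*)$, such that

$$\sup(P^*)=\min(P),\tag{1.1}$$

$$\min(P)=J^*(t,x).\tag{1.2}$$

The unknown in their program is not a pair of measures but a pair of positive functionals on spaces of continuous functions. Because of this choice, (1.1) needs no compactness and holds when $\mathbb R^n$ is replaced by any Banach space $X$. The proof of (1.2), however, uses convolution. This paper asks *for which Banach spaces* (1.2) *is true*.

We take the data to be bounded, continuous and Lipschitz in the state, and prove the following.

(i) Fix a $C_0$-semigroup for the linear part of the dynamics, and a compact control set. Then (1.2) holds for all data if and only if $X$ has a *Lipschitz $C^1$ bump function*. This is also exactly the condition under which the constraint of $(P)$ always forces *countable additivity* (Theorem 5.1).

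(ii) Suppose that $X$ is separable and there is no linear part. Then (1.2) holds for all control sets and all data uniformly continuous in time if and only if $X^*$ is *separable* (Theorem 5.2). In this case $(P)$ may have no countably additive optimal solution.

For example, with a compact control set the method is exact for every generator on $L^p[0,1]$, $1<p<\infty$. For every generator on $L^1[0,1]$ or $C[0,1]$, it fails for some costs. We do not treat noncompact control sets together with a linear part or a nonseparable space.

*Related literature.* For duality in finite dimensions see [7, 9, 12, 16]. In infinite dimensions, Magron and Prieur [13] apply occupation measures to modal truncations of controlled PDEs. Chhatoi, Henrion, Marx and Seguin [3] show that there is no relaxation gap for uncontrolled quasi-dissipative equations in Hilbert space. These works, like the superposition principle of Ambrosio and Trevisan [1], concern countably additive measures. Our Theorem 5.3 is an auxiliary result of that kind. It holds in every Banach space and does not by itself produce smooth subsolutions.

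Deville, Godefroy and Zizler [5] used bump functions to study viscosity solutions. There a smooth function has to satisfy an inequality at one point, whereas $(P^*)$ requires it everywhere. The approximation theorem of Hájek and Johanis [8] for spaces with separable dual controls gradients only up to a constant factor, and so does not preserve subsolutions. Lipschitz constants are preserved in Hilbert and superreflexive spaces by [11] and [10], respectively. We know of no earlier characterization of the spaces in which (1.2) holds.

*Organization of the paper.* Sections 2 and 3 describe the OCP and the linear programs, and Section 4 verifies (1.1). In Section 5 we state the main theorems and reduce them to three results. One of these, on countable additivity, is proved in Section 6. The other two follow from the approximations of $J^*$ constructed in Section 7.

## 2. The optimal control problem

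**Remark 2.1.** *Notation.* (a) For a metric space $\Omega$, we write $C(\Omega)$ for the bounded continuous real functions with the supremum norm, and $\mathcal D(\Omega)$ for its dual. Finite Radon measures are regarded as elements of $\mathcal D(\Omega)$. For nonempty $Z\subset\Omega$, put $d_Z:=\min\{1,\operatorname{dist}(\cdot,Z)\}$. Balls $B(z,r)$ are open, and products carry the sum metric.

(b) On a real Banach space, $C^1$ means continuously Fréchet differentiable. A *bump* is a nonzero Lipschitz $C^1$ function with bounded support. Every reflexive space has a bump, and a separable space has one if and only if its dual is separable [6, Chapters II and VII].

(c) Throughout, $X\ne\{0\}$ is a real Banach space, $U$ is a nonempty metric space and $0<T<\infty$. We put $\Sigma:=[0,T]\times X$ and $S:=\Sigma\times U$. The operator $\Lambda$ generates a $C_0$-semigroup $e^{r\Lambda}$ on $X$, and $M:=\sup_{r\le T}\|e^{r\Lambda}\|$. The free motion stopped at time $T$ is the continuous semiflow on $\Sigma$ given by

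$$\Phi_r(s,y):=(s+r_s,\,e^{r_s\Lambda}y),\qquad r_s:=\min\{r,T-s\}.$$

*The optimal control problem (OCP).* A control is a Borel function $\mathbf u:[t,T]\to U$ with separable range. The state is the mild solution of $\dot x=\Lambda x+f(s,x,\mathbf u)$, that is,

$$x(s)=e^{(s-t)\Lambda}x+\int_t^s e^{(s-r)\Lambda}f(r,x(r),\mathbf u(r))\,dr.\tag{2.1}$$

The value function is

$$J^*(t,x):=\inf_{\mathbf u}\Big\{\int_t^T l_0(s,x(s),\mathbf u(s))\,ds+L_0(x(T))\Big\}.$$

We always assume the following, with positive constants $K$ and $c$.

(H1) $f:S\to X$ is continuous, bounded by $K$, and $c$-Lipschitz in the state.

(H2) $l_0\in C(S)$ and $L_0\in C(X)$ are $c$-Lipschitz in the state.

Theorem 5.2 also requires:

(H3) $f$ and $l_0$ are uniformly continuous in time, uniformly in the state and the control.

By Gronwall's inequality and the dynamic programming principle, there is $c_*>0$ such that

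$$|J^*(s,y)-J^*(s,y')|\le c_*\|y-y'\|,\qquad |J^*\circ\Phi_r-J^*|\le c_*r.\tag{2.2}$$

In particular, $J^*\in C(\Sigma)$.

*Smooth subsolutions.*

DEFINITION 2.2. The space $C^1_\Lambda(\Sigma)$ consists of the functions $\varphi\in C(\Sigma)$ with the following two properties.

(a) Each $\varphi(s,\cdot)$ is $C^1$, and the state derivative $\nabla\varphi:\Sigma\to X^*$ is bounded and weak$^*$ continuous.

(b) There is $D_0\varphi\in C(\Sigma)$ such that

$$\varphi(\Phi_r(s,y))-\varphi(s,y)=\int_0^rD_0\varphi(\Phi_\tau(s,y))\,d\tau,\qquad 0\le r\le T-s.$$

For such $\varphi$, put $A\varphi:=D_0\varphi+\nabla\varphi\cdot f\in C(S)$ and $\varphi_T:=\varphi(T,\cdot)$. We call $\varphi$ a *smooth subsolution* if $A\varphi+l_0\ge0$ and $\varphi_T\le L_0$.

Formally, $D_0\varphi=\partial_s\varphi+\nabla\varphi\cdot\Lambda y$. For $X=\mathbb R^n$ and $\Lambda=0$, these are the objects of [9] with a constant bounding function. Remark 5.7 deals with general bounding functions.

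Let $x(\cdot)$ solve (2.1). The vector $x(s+r)-e^{r\Lambda}x(s)$ has norm at most $MKr$. At Lebesgue points $s$ of $f(\cdot,x(\cdot),\mathbf u(\cdot))$ it equals $rf(s,x(s),\mathbf u(s))+o(r)$. By Definition 2.2 and the mean value theorem, $s\mapsto\varphi(s,x(s))$ is therefore Lipschitz, and

$$\varphi_T(x(T))-\varphi(t,x)=\int_t^TA\varphi(s,x(s),\mathbf u(s))\,ds.\tag{2.3}$$

**3. The linear programming formulation.** We follow [9, Section 3].

*Dual pairs.* Pair $\tilde l=(l,L)\in C(S)\times C(X)$ with $\tilde\xi=(\xi_1,\xi_2)\in\mathcal D(S)\times\mathcal D(X)$ by

$$\langle\tilde\xi,\tilde l\rangle:=\langle\xi_1,l\rangle+\langle\xi_2,L\rangle.$$

Both spaces have their natural orders. Put $\tilde l_0:=(l_0,L_0)$ and $\mathcal L\varphi:=(-A\varphi,\varphi_T)$.

*Linear programs.* Fix $(t,x)\in\Sigma$.

$(P)$ minimize $\langle\tilde\xi,\tilde l_0\rangle$, subject to:

$$\tilde\xi\ge0,\qquad\langle\tilde\xi,\mathcal L\varphi\rangle=\varphi(t,x)\quad\forall\varphi\in C^1_\Lambda(\Sigma).\tag{3.1}$$

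$(P^*)$ maximize $\varphi(t,x)$, subject to: $\mathcal L\varphi\le\tilde l_0$, $\varphi\in C^1_\Lambda(\Sigma)$.

We denote by $(P_m)$ the restriction of $(P)$ to pairs of Radon measures. Taking $\varphi=1$ and $\varphi=\int_s^T\alpha(r)\,dr$ in (3.1) gives

$$\langle\xi_2,1\rangle=1,\qquad\langle\xi_1,\alpha\rangle=\int_t^T\alpha(r)\,dr\quad\forall\alpha\in C([0,T]).\tag{3.2}$$

*Consistency.* Given a control, take the image of Lebesgue measure under $s\mapsto(s,x(s),\mathbf u(s))$, which is Radon by Lusin's theorem, together with the Dirac measure at $x(T)$. By (2.3) this pair is feasible, and its cost is that of the control. Hence

$$\sup(P^*)\le\inf(P)\le\inf(P_m)\le J^*(t,x).\tag{3.3}$$

**4. Absence of duality gap.** Theorem 4.1 of [9] does not depend on the state space. We include a short proof.

**THEOREM 4.1.** *Under* (H1)–(H2), $(P)$ *is solvable and* $\sup(P^*)=\min(P)$.

**Proof.** For $\tilde l=(l,L)$, let $v(\tilde l):=\sup\{\varphi(t,x):\mathcal L\varphi\le\tilde l\}$. The function $-\|L\|-\|l\|(T-s)$ is admissible here, and (2.3) gives $v(\tilde l)\le T\|l\|+\|L\|$. So $v$ is finite, superadditive and positively homogeneous.

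By the Hahn–Banach theorem, some linear functional $\tilde\xi\ge v$ agrees with $v$ at $\tilde l_0$. Since $v\ge0$ on the positive cone, $\tilde\xi$ is positive, and hence bounded. Applying $v(\mathcal L\varphi)\ge\varphi(t,x)$ to $\pm\varphi$ gives (3.1). Thus $\tilde\xi$ is feasible with cost $\sup(P^*)$, and (3.3) completes the proof. ■

**5. Equivalence of $(P)$ and the OCP.** Our main results are the following two theorems.

**THEOREM 5.1.** *Fix $X$, $\Lambda$, $T$ and a compact $U$. The following are equivalent.*

(a) *$X$ has a Lipschitz $C^1$ bump.*

(b) *For every $f$ satisfying* (H1) *and every $(t,x)$, each feasible solution of $(P)$ is a pair of Radon measures.*

(c) *For all data satisfying* (H1)–(H2) *and every $(t,x)$, we have $\min(P)=J^*(t,x)$.*

**THEOREM 5.2.** *Let $X$ be separable and $\Lambda=0$. The following are equivalent.*

(a) *$X^*$ is separable.*

(b) *For every $U$ and all data satisfying* (H1)–(H3), *$J^*$ is a uniform limit on $\Sigma$ of smooth subsolutions.*

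(c) *For every $U$, all such data and every $(t,x)$, we have $\min(P)=J^*(t,x)$.*

Combining Theorems 4.1 and 5.1 gives:

**COROLLARY.** *For a given generator and a given compact control set, $J^*$ is the supremum of the smooth subsolutions for all data satisfying* (H1)–(H2) *if and only if $X$ has a Lipschitz $C^1$ bump.*

The implications (a)⇒(b) of the two theorems are proved in Sections 6 and 7, respectively. For the others we need an example and the next result, which is also proved in Section 7.

**THEOREM 5.3.** *For arbitrary $X$, $\Lambda$ and $U$, the hypotheses* (H1)–(H2) *imply $\inf(P_m)=J^*(t,x)$.*

**Example 5.4.** Suppose that $X$ has no bump. Let $f=0$, $l_0=1$, $L_0(y)=1+(1-\|y\|)^+$ and $(t,x)=(0,0)$. Then $J^*(0,0)=T+2$.

If a smooth subsolution had $\varphi(0,0)>T+1$, then (2.3) would give $\varphi_T(0)>1$. Since $\varphi_T\le1$ outside the unit ball, $((\varphi_T-1)^+)^2$ would be a bump. On the other hand, $1+T-s$ is a smooth subsolution. Hence

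$$\sup(P^*)=\min(P)=T+1<T+2=J^*(0,0).$$

**Proof of Theorems 5.1 and 5.2.** In Theorem 5.1, (b) gives $\min(P)=\inf(P_m)$, so (c) follows from Theorem 5.3. In Theorem 5.2, (b) implies (c) by (3.3). In both theorems, (c) and Example 5.4 show that $X$ has a bump. For separable $X$ this means that $X^*$ is separable. ■

**Remark 5.5.** In Example 5.4, requiring countable additivity restores the correct value, by Theorem 5.3, but opens a duality gap.

The failure can also occur with data that are $C^\infty$ in the state. Take $X=\ell^1$, $\Lambda=0$, and $U=[-1,1]^{\mathbb N}$ with the product topology. Let $f=0$, $L_0=1$ and $l_0=1+\vartheta(\sum_k u_ky_k)$, where $\vartheta$ is smooth and nonincreasing, equals $1$ on $(-\infty,0]$ and vanishes on $[1,\infty)$. Then $J^*(0,y)=1+T+T\vartheta(\|y\|)$. The argument above, applied to $\varphi(0,\cdot)\le J^*(0,\cdot)$, gives $\min(P)=1+T<J^*(0,0)$ at $(0,0)$.

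**Remark 5.6.** Theorem 5.2 cannot be proved by way of countable additivity. Let $X=\ell^2$, let $U$ be its closed unit ball, and take $\Lambda=0$, $T=1$, $f=u$, $l_0=1$ and

$$L_0(y)=1+\min\Big\{1,\ \big|1-\|y\|\big|+\sum_k2^{-k}|y_k|\Big\}.$$

Using the unit vectors as constant controls, we see that $J^*(0,0)=2$. Since $L_0>1$ everywhere, (3.2) shows that every feasible pair of measures costs more than $2$. Thus $(P)$ attains the value $2$, but not at any pair of measures.

**Remark 5.7.** The sufficiency part of the Corollary extends to unbounded costs satisfying the hypotheses (H2)–(H3) of [9]. Such costs are bounded on bounded sets, and their truncations at any level satisfy our (H2). The trajectories from $(t,x)$ stay in a ball, so a high truncation leaves $J^*(t,x)$ unchanged. Subsolutions for the truncated costs are subsolutions for the original ones.

**6. Countable additivity of feasible solutions.** In this section we prove (a)⇒(b) of Theorem 5.1. We apply a Gronwall argument to the average distance of the state from compact sets, much as measures of noncompactness are used for differential equations [4]. The test functions come from the next lemma, in which it is essential that the constant not depend on $Z$.

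LEMMA 6.1. *If $X$ has a bump, there is $C_X>0$ with the following property. For every nonempty compact $Z\subset X$ and every $\varepsilon>0$, there are a nonempty compact $Z'\subset X$ and a bounded Lipschitz $C^1$ function $\psi$ on $X$ such that*

$$\psi\ge d_{Z'}-\varepsilon\ \text{ on }X,\qquad\psi\le\varepsilon\ \text{ on }Z,\tag{6.1}$$

$$|D\psi(y)v|\le C_X\operatorname{dist}(v,Z)+\varepsilon\qquad\forall y,v\in X.\tag{6.2}$$

**Proof.** Translate and rescale the bump, and compose it with a smooth real function. This gives a Lipschitz $C^1$ function $\theta:X\to[0,1]$ that equals $1$ on a ball $B(0,\rho)$ and vanishes off $B(0,1/2)$. For $0<\delta<1$ we use a variant of Leduc's construction (see [6]):

$$N(y):=\delta+\int_\delta^\infty[1-\theta(y/r)]\,dr.$$

The integrand equals $1$ for $r\le2\|y\|$ and $0$ for $r>\|y\|/\rho$. Hence $N$ is $C^1$, and

$$N(0)=\delta,\qquad N(y)\ge2\|y\|,\qquad\|DN\|\le C:=\operatorname{Lip}(\theta)\log\frac1{2\rho}.$$

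Choose a finite-dimensional subspace $E\ne\{0\}$ with $\operatorname{dist}(\cdot,E)\le\delta$ on $Z$, and fix a Lebesgue measure on $E$. For $\beta\ge2$ put

$$N_E(y):=-\frac1\beta\log\int_E\exp(-\beta N(y-z))\,dz.$$

By dominated convergence, $N_E$ is $C^1$. Its derivative is an average of values of $DN$, so it has norm at most $C$. Since $N_E$ is invariant under translations from $E$, it follows that

$$|DN_E(y)v|\le C\operatorname{dist}(v,E).\tag{6.3}$$

Let $y_E$ be a point of $E$ nearest to $y$. For $z\in E$ we have $\|z-y_E\|\le2\|y-z\|$, and so

$$\beta N(y-z)\ge\beta\operatorname{dist}(y,E)+\|z-y_E\|.$$

Also $N(-z)\le\delta+C\|z\|$. With $I:=\int_E\exp(-\|z\|)\,dz$, these inequalities give

$$N_E\ge\operatorname{dist}(\cdot,E)-\frac{\log I}\beta,\qquad N_E(0)\le\delta+\frac{\dim E\cdot\log(\beta C)-\log I}\beta.$$

Taking $\beta$ large and using (6.3), we obtain

$$\operatorname{dist}(\cdot,E)-\delta\le N_E\le2\delta+C\operatorname{dist}(\cdot,E).\tag{6.4}$$

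Let $Z':=\{z\in E:\|z\|\le1+1/\delta\}$. If $\|y\|\le1/\delta$, then $d_{Z'}(y)=d_E(y)$. Otherwise $\delta N(y)\ge1$. In both cases $N_E(y)+\delta N(y)\ge d_{Z'}(y)-\delta$.

Now put $\psi:=\kappa(N_E+\delta N)$, where $\kappa$ is a bounded $C^1$ function with $0\le\kappa'\le1$ and $\kappa(r)=r$ on $[-1,1]$. Then $\psi\ge d_{Z'}-\delta$. With $R:=\max_{z\in Z}\|z\|$, (6.3) and (6.4) yield

$$\psi\le\delta(3+C+CR)\ \text{ on }Z,\qquad|D\psi(y)v|\le2C\operatorname{dist}(v,Z)+\delta C(1+R).$$

The lemma follows with $C_X:=2C$ and $\delta$ small. ■

The next tightness criterion is of a standard kind.

LEMMA 6.2. *Let $\Omega$ be a complete metric space and let $\xi\in\mathcal D(\Omega)$ be positive. If $\inf\langle\xi,d_Z\rangle=0$ over nonempty compact $Z\subset\Omega$, then $\xi$ is a Radon measure.*

**Proof.** Represent $\xi$ by a Radon measure on the Stone–Čech compactification of $\Omega$, to which we extend all functions in $C(\Omega)$. Replacing compact sets by finite nets, choose finite sets $Z_n$ with $\langle\xi,d_{Z_n}\rangle\le2^{-n}$. Then $d_{Z_n}(\zeta)\to0$ for almost every $\zeta$.

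For such a $\zeta$ there are $z_n\in Z_n$ with $d_{\{z_n\}}(\zeta)\to0$. By the triangle inequality $(z_n)$ is Cauchy, and its limit $z$ satisfies $d_{\{z\}}(\zeta)=0$. For every $g\in C(\Omega)$ and $\varepsilon>0$ we have $|g-g(z)|\le\varepsilon+\mathrm{const}\cdot d_{\{z\}}$. Hence $g(\zeta)=g(z)$ for all $g$, that is, $\zeta=z$. By inner regularity, the measure is carried by a $\sigma$-compact subset of $\Omega$. ■

**Proof of (a)⇒(b) in Theorem 5.1.** Let $\tilde\xi$ be feasible. Put $c_1:=C_XM\max\{2K,c\}$, $\lambda:=2c_1$ and

$$\chi:=\inf_Z\langle\xi_1,e^{-\lambda s}d_Z(y)\rangle,$$

where $Z$ runs over the nonempty compact subsets of $X$. Fix such a $Z$. Since $U$ is compact, so is

$$\hat Z:=\big\{e^{r\Lambda}v:\ 0\le r\le T,\ v\in\{x\}\cup f([0,T]\times Z\times U)\big\}.$$

Apply Lemma 6.1 to $\hat Z$ and $\varepsilon$, obtaining $Z'$ and $\psi$. By (H1) and (6.2),

$$|D\psi(z)\,e^{r\Lambda}f(s,y,u)|\le c_1d_Z(y)+\varepsilon\tag{6.5}$$

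for all $z\in X$, $r\in[0,T]$ and $(s,y,u)\in S$.

The functions

$$\varphi_1(s,y):=\int_s^Te^{-\lambda r}\psi(e^{(r-s)\Lambda}y)\,dr,\qquad\varphi_2(s,y):=\psi(e^{(T-s)\Lambda}y)$$

belong to $C^1_\Lambda(\Sigma)$, with $D_0\varphi_1=-e^{-\lambda s}\psi(y)$ and $D_0\varphi_2=0$. By (6.1), $\varphi_1(t,x)\le\varepsilon T$ and $\varphi_2(t,x)\le\varepsilon$. By (6.5),

$$|\nabla\varphi_1\cdot f|\le\lambda^{-1}e^{-\lambda s}(c_1d_Z+\varepsilon),\qquad|\nabla\varphi_2\cdot f|\le c_1d_Z+\varepsilon.$$

Insert $\varphi_1$ in (3.1). Using (3.2) and (6.1), we get

$$\begin{aligned}\chi-\varepsilon T\le\langle\xi_1,e^{-\lambda s}\psi\rangle&=\varphi_1(t,x)+\langle\xi_1,\nabla\varphi_1\cdot f\rangle\\&\le\varepsilon T+\tfrac12\langle\xi_1,e^{-\lambda s}d_Z\rangle+\varepsilon T/\lambda.\end{aligned}$$

Since $\varepsilon$ and $Z$ are arbitrary, $\chi\le\chi/2$. Thus $\chi=0$, and so $\inf_Z\langle\xi_1,d_Z\rangle=0$. Inserting $\varphi_2$ gives

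$$\langle\xi_2,d_{Z'}\rangle\le(2+T)\varepsilon+c_1\langle\xi_1,d_Z\rangle,$$

whose right side can be made arbitrarily small. Lemma 6.2 now applies to $\xi_2$ on $X$, and to $\xi_1$ on $S$ with the compact sets $[0,T]\times Z\times U$. ■

**7. Approximation of the value function.** We construct two approximations. The first is pointwise, works in every Banach space, and gives Theorem 5.3. The second is uniform and gives (a)⇒(b) of Theorem 5.2.

*Pointwise approximation.* Let $V\in C(\Sigma)$ be $c_V$-Lipschitz in the state, with $c_V>0$. Define the Clarke-type derivative

$$V^\circ(s,y;v):=\limsup_{(s',y')\to(s,y),\ \tau\downarrow0}\frac{V(s',y'+\tau v)-V(s',y')}\tau.$$

It is $c_V$-Lipschitz in $v$ and jointly upper semicontinuous. For cylindrical approximations related to the next lemma, see [14].

LEMMA 7.1. *Let $X_0\subset X$ be a separable subspace. There are uniformly bounded $g_n\in C(\Sigma)$, with uniformly bounded and jointly norm continuous state derivatives, such that*

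$$g_n(s,y)\to V(s,y),\qquad\limsup_n\nabla g_n(s,y)\cdot v\le V^\circ(s,y;v)$$

*for all $s\in[0,T]$ and $y,v\in X_0$.*

**Proof.** Take increasing finite-dimensional subspaces $E_n$ whose union is dense in $X_0$. By the Hahn–Banach theorem there are linear maps $Q_n:X\to\ell_\infty^{m_n}$ with $\|Q_n\|\le1$ and $\|Q_nz\|\ge\frac23\|z\|$ on $E_n$. The function

$$W_n(s,\zeta):=\min_{z\in E_n}\{V(s,z)+3c_V\|\zeta-Q_nz\|\}$$

is continuous, and it is $3c_V$-Lipschitz in $\zeta$. Let $\widetilde W_n$ be its mollification in $\zeta$ with radius $1/n$. Put $g_n(s,y):=\kappa(\widetilde W_n(s,Q_ny))$, where $\kappa$ is bounded and $C^1$, $0\le\kappa'\le1$, and $\kappa(r)=r$ for $|r|\le\|V\|+1$.

Fix $y,v\in X_0$ and choose $y_n,v_n\in E_n$ converging to them. Put $\delta_n:=1/n+\|y-y_n\|$. If $\|\zeta-Q_ny\|\le1/n$ and $z\in E_n$, then

$$V(s,z)+3c_V\|\zeta-Q_nz\|\ge V(s,y_n)+c_V\|z-y_n\|-3c_V\delta_n.$$

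Comparison with $z=y_n$ shows that $|W_n(s,\zeta)-V(s,y_n)|\le3c_V\delta_n$, and that any minimizer $z$ satisfies $\|z-y_n\|\le6\delta_n$. In particular $g_n(s,y)\to V(s,y)$. For such a minimizer,

$$W_n(s,\zeta+\tau Q_nv_n)-W_n(s,\zeta)\le V(s,z+\tau v_n)-V(s,z).$$

Average over $\zeta$, divide by $\tau$, and let first $\tau\downarrow0$ and then $n\to\infty$. Replacing $v_n$ by $v$ costs at most $4c_V\|v-v_n\|$, so the second assertion follows. ■

For $g\in C(\Sigma)$ and $h>0$, put $R_hg:=h^{-1}\int_0^hg\circ\Phi_r\,dr$. This function satisfies Definition 2.2(b), with

$$D_0R_hg=(g\circ\Phi_h-g)/h,\qquad(R_hg)_T=g_T.\tag{7.1}$$

If $\nabla g$ is bounded and norm continuous, differentiation under the integral shows that $R_hg\in C^1_\Lambda(\Sigma)$.

LEMMA 7.2. *Suppose that $V$ also satisfies Definition* 2.2(b). *If $(\mu,\nu)$ is feasible for $(P_m)$, then*

$$V(t,x)\le\int V_T\,d\nu+\int\big[V^\circ(s,y;-f(s,y,u))-D_0V(s,y)\big]\,d\mu.\tag{7.2}$$

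**Proof.** Radon measures are carried by $\sigma$-compact sets. Hence there is a separable closed subspace $X_0$, invariant under the semigroup, which contains $x$, carries $\nu$, and contains $y$ and $f(s,y,u)$ for $\mu$-almost all $(s,y,u)$.

Take $g_n$ from Lemma 7.1 and insert $R_kg_n$ in (3.1), where $k>0$. Letting $n\to\infty$, we obtain from (7.1) and Fatou's lemma

$$R_kV(t,x)\le\int V_T\,d\nu+\int\Big[\frac1k\int_0^kV^\circ(\Phi_r(s,y);-e^{r_s\Lambda}f)\,dr-\frac{V\circ\Phi_k-V}k\Big]d\mu.$$

The bracket is bounded uniformly in $k$. For $s<T$, its upper limit as $k\downarrow0$ is at most the bracket in (7.2). By (3.2), $\mu\{s=T\}=0$, so Fatou's lemma gives (7.2). ■

**Proof of Theorem 5.3.** Fix $(s,y,u)\in S$ with $s<T$, and $v\in X$. Run the constant control $u$ for time $\tau$ from $(s',y'-\tau v)$. As $(s',y',\tau)\to(s,y,0)$, the final state is

$$e^{\tau\Lambda}y'+\tau(f(s,y,u)-v)+o(\tau).$$

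The dynamic programming principle and (2.2) give

$$\limsup_{(s',y')\to(s,y),\ \tau\downarrow0}\frac{J^*(s',y'-\tau v)-J^*(\Phi_\tau(s',y'))}\tau\le l_0(s,y,u)+c_*\|v-f(s,y,u)\|.\tag{7.3}$$

Let $V:=R_hJ^*$. By (2.2) and (7.1), $V$ is $Mc_*$-Lipschitz in the state, $|D_0V|\le c_*$ and $V_T=L_0$. Suppose that $s<T-h$, put $v:=f(s,y,u)$, and write

$$V(s',y'-\tau v)-V(s',y')=\big[V(s',y'-\tau v)-V(\Phi_\tau(s',y'))\big]+\big[V(\Phi_\tau(s',y'))-V(s',y')\big].$$

Divide by $\tau$. The second term tends to $D_0V(s,y)$. The first is the average over $r\in[0,h]$ of the bounded quotients in (7.3), taken at $\Phi_r(s',y')$ with the vector $e^{r\Lambda}v$. By Fatou's lemma,

$$V^\circ(s,y;-v)-D_0V(s,y)\le\frac1h\int_0^h\big[l_0(\Phi_r(s,y),u)+c_*\|e^{r\Lambda}v-f(\Phi_r(s,y),u)\|\big]dr.$$

As $h\downarrow0$, the right side tends to $l_0(s,y,u)$. The left side is bounded on all of $S$, uniformly in $h$. Letting $h\downarrow0$ in (7.2) therefore gives

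$$J^*(t,x)\le\int L_0\,d\nu+\int l_0\,d\mu$$

for every feasible pair of Radon measures. Together with (3.3), this proves the theorem. ■

*Uniform approximation.* Fatou's lemma is not available for finitely additive solutions, so we now need estimates that hold uniformly. Let $Y$ be a Banach space with separable dual. We use the following known fact [2]: *every continuous convex function on $Y$ is a uniform limit of $C^1$ convex functions.*

The alternation of maxima and minima below is in the spirit of Tong's insertion argument [15]. Smooth maxima are used in a similar way in [2].

LEMMA 7.3. *Let $p$ be a continuous sublinear function on $Y$, and let $w:Y\to\mathbb R$ satisfy $w(z')-w(z)\le p(z'-z)$ for all $z,z'$. For every $\eta>0$ there is a $C^1$ function $\varphi$ with $|\varphi-w|\le3\eta$ and $D\varphi(z)v\le p(v)$ for all $z,v\in Y$.*

**Proof.** Let $\mathcal S$ be the set of $C^1$ functions satisfying the derivative inequality. Choose a $C^1$ convex function $q$ with $p\le q\le p+\eta$. For $\tau>0$,

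$$\tau Dq(z)v\le q(z+\tau v)-q(z)\le\tau p(v)+\eta.$$

Letting $\tau\to\infty$ shows that $q\in\mathcal S$. For a dense sequence $(z_n)$ in $Y$, put

$$a_n(z):=w(z_n)-q(z_n-z),\qquad b_n(z):=w(z_n)+q(z-z_n).$$

These functions lie in $\mathcal S$ and satisfy $a_n\le w\le b_n$. The open sets $O_n:=\{b_n-a_n<3\eta\}$ contain balls of a fixed radius about the points $z_n$, so they cover $Y$.

Take $\vartheta\in C^1(\mathbb R)$ with $|\vartheta'|\le1$ and $\vartheta(r)=|r|$ for $|r|\ge\eta$. Define

$$a\sqcup b:=\tfrac12(a+b+\vartheta(a-b)),\qquad a\sqcap b:=\tfrac12(a+b-\vartheta(a-b)).$$

Then $a\sqcup b\ge\max\{a,b\}$ and $a\sqcap b\le\min\{a,b\}$, with equality when $|a-b|\ge\eta$. Each operation has nonnegative partial derivatives with sum $1$, and therefore preserves $\mathcal S$. So does the pointwise operation

$$F_ng:=(a_n+2\eta)\sqcup\big((b_n-2\eta)\sqcap g\big).$$

It has two further properties.

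(i) At any point where $|g-w|\le3\eta$, also $|F_ng-w|\le3\eta$. Indeed, by monotonicity,

$$w-3\eta=(w-2\eta)\sqcap(w-3\eta)\le F_ng\le(w+2\eta)\sqcup(w+3\eta)=w+3\eta.$$

(ii) On $O_n$ we have $(b_n-2\eta)\sqcap g<a_n+\eta$. Hence $F_ng=a_n+2\eta$ there, whatever $g$ is, and this value is within $2\eta$ of $w$.

Let $\varphi_n:=F_1F_2\cdots F_na_1\in\mathcal S$. By (ii), $\varphi_n=\varphi_m$ on $O_m$ for all $n\ge m$. By (i) and (ii), $|\varphi_m-w|\le3\eta$ on $O_m$. The sequence is thus eventually constant near each point, and its limit is the required function. ■

For a Lipschitz function $w$ on $Y$ and an open ball $B$, put

$$p_w(B;v):=\sup\Big\{\frac{w(z+\tau v)-w(z)}\tau:\ \tau>0,\ z\in B,\ z+\tau v\in B\Big\}.$$

This is positively homogeneous in $v$ and bounded by $\operatorname{Lip}(w)\|v\|$. It is also subadditive: a segment in $B$ with direction $v_1+v_2$ can be replaced by a fine zigzag in $B$ with directions $v_1$ and $v_2$.

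LEMMA 7.4. *For every Lipschitz $w:Y\to\mathbb R$ and $r>0$, there is a $C^1$ function $\varphi$ such that $|\varphi-w|\le r$ and*

$$D\varphi(z)v\le p_w(B(z,r);v)+r\|v\|\qquad\forall z,v\in Y.\tag{7.4}$$

**Proof.** Let $(z_j)_{j\ge1}$ be dense in $Y$. Put $B_j:=B(z_j,r/2)$ and $p_j:=p_w(B_j;\cdot)$. The function

$$w_j(z):=\inf_{z'\in B_j}\{w(z')+p_j(z-z')\}$$

equals $w$ on $B_j$ and satisfies the hypothesis of Lemma 7.3 with $p_j$.

By Lemma 7.3, the norm is a uniform limit of Lipschitz $C^1$ functions. Hence there are Lipschitz $C^1$ functions $\beta_j:Y\to[0,1]$ that equal $1$ on $B(z_j,r/4)$ and vanish off $B_j$. The functions $\theta_j:=\beta_j\prod_{i<j}(1-\beta_i)$ form a locally finite $C^1$ partition of unity. Each is Lipschitz and vanishes, with its derivative, off $B_j$.

Let $\varphi_j$ be given by Lemma 7.3 for $w_j$ and $p_j$, with

$$|\varphi_j-w_j|\le r2^{-j}/(1+\operatorname{Lip}\theta_j).$$

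Put $\varphi:=\sum_j\theta_j\varphi_j$. Then $|\varphi-w|\le r$. Since $\sum_jD\theta_j=0$,

$$D\varphi=\sum_j\theta_jD\varphi_j+\sum_j(\varphi_j-w)D\theta_j.$$

The second sum has norm at most $r$. At a point $z$, only indices with $z\in B_j$ contribute to the first, and for these $B_j\subset B(z,r)$. This gives (7.4). ■

**Proof of (a)⇒(b) in Theorem 5.2.** The space $Y:=\mathbb R\times X$ has separable dual. Let $\pi s$ be the point of $[0,T]$ nearest to $s\in\mathbb R$. Extend $f$ and $l_0$ to $Y\times U$ by replacing $s$ with $\pi s$, and put $F:=(1,f)$. By (H1)–(H3), $F$ and $l_0$ have a common modulus of continuity $\omega$ on $Y$, independent of $u$. Define

$$w(s,y):=J^*(\pi s,y)+(c_*K+\|l_0\|)(s-\pi s).$$

Since $\Lambda=0$, (2.2) shows that $w$ is Lipschitz. Along any solution of $\dot\zeta=F(\zeta,u)$, the function

$$\tau\mapsto w(\zeta(\tau))+\int_0^\tau l_0(\zeta(\sigma),u)\,d\sigma\tag{7.5}$$

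is nondecreasing. While the time coordinate is in $[0,T]$, this is the dynamic programming principle. Elsewhere it follows from the choice of the slope $c_*K+\|l_0\|$.

Suppose that $z'$ and $z'+\tau F(z,u)$ lie in $B(z,r)$, with $\tau>0$. Then $\tau<2r$, so up to time $\tau$ the solution $\zeta$ starting at $z'$ stays within $(3+2K)r$ of $z$. Put $\omega_r:=\omega((3+2K)r)$. Using (7.5), we get

$$\|\zeta(\tau)-z'-\tau F(z,u)\|\le\tau\omega_r,\qquad w(z')\le w(\zeta(\tau))+\tau(l_0(z,u)+\omega_r).$$

Consequently,

$$p_w(B(z,r);-F(z,u))\le l_0(z,u)+(1+\operatorname{Lip}w)\,\omega_r.$$

Take $\varphi$ from Lemma 7.4. Its restriction to $\Sigma$ belongs to $C^1_\Lambda(\Sigma)$, and (7.4) with $v=-F(z,u)$ gives

$$-A\varphi\le l_0+\gamma_r,\qquad\gamma_r:=(1+\operatorname{Lip}w)\,\omega_r+(1+K)r.$$

Thus $\varphi-r-\gamma_r(T-s)$ is a smooth subsolution. It differs from $J^*$ on $\Sigma$ by at most $2r+\gamma_rT$, which tends to $0$ with $r$. ■
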